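\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\tr}{^{\top}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Ppi}{\mathbf{P}_{\pi}}
\newcommand{\Pl}{\mathbf{P}_{\pi}^{\lambda}}
\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\PH}{\bm{\Phi}}
\newcommand{\ph}{\bm{\phi}}
\newcommand{\ch}{\bm{\chi}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\yy}{\mathbf{y}}

\title{A Telescoping Approach to the Stability\\
of Emphatic Temporal-Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

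\begin{abstract}
In this paper we give a simpler proof of the theorem of Sutton, Mahmood, and
White that emphatic TD($\lambda$) is stable under off-policy training. We
observe that the emphatic eligibility trace is a rescaled running average of
the feature vectors. This yields a scalar inequality that holds on every step
of every trajectory and telescopes in expectation. Positive definiteness
follows without solving for the steady-state emphasis and without using any
property of the multi-step transition matrix. The proof covers the whole
theorem, with state-dependent discounting, bootstrapping, and interest. The
same inequality also applies to single episodes and to history-dependent
bootstrapping.
\end{abstract}

\noindent\textbf{Keywords:} temporal-difference learning, emphasis,
eligibility traces, off-policy training, stability

\section{Emphatic Temporal-Difference Learning}

A temporal-difference (TD) method improves each of its predictions by comparing
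it with the next one. When predictions share parameters, correcting one of them
also moves the target it was corrected toward, and errors can feed on
themselves. Linear TD($\lambda$) with constant $\lambda$ converges when trained
on the policy it is evaluating (Tsitsiklis \& Van Roy 1997), but it can diverge
when trained on another (Baird 1995). Sutton, Mahmood, and White (2015) removed
this instability by giving each update a recursively computed weight, its
\emph{emphasis}. Their main theorem identifies the matrix $\A$ that governs the
expected update of the resulting algorithm, emphatic TD($\lambda$), and shows
that it is positive definite.

Their proof first expresses $\A$ through a \emph{key matrix} $\M(\I-\Pl)$,
where $\M$ holds the steady-state emphases and $\Pl$ is a multi-step transition
matrix. Three tasks then remain. The first is to show that $\Pl$ is
substochastic, by expanding it as a series of stopping probabilities. The
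second is to solve for the steady-state emphases, and so find the column sums
of the key matrix. The third is to turn these facts into definiteness, which
they do by diagonal dominance, following Sutton (1988). Yu (2015) extended that
analysis to interest functions that may vanish. Hallak, Tamar, and Mannor
(2015; see also Hallak et al.\ 2016) used Jensen's inequality to show that
$\Pl$ is a contraction in the emphasis-weighted norm when $\gamma$ and
$\lambda$ are constant, and White (2017, Lemma~1) treated the general case.
Together with the Cauchy--Schwarz inequality, this gives the simplest earlier
proof that we know. It eases the third task but still relies on the first two.

In this paper we replace all three tasks by one inequality between consecutive
time steps. It says that a single update can fall short of positive
definiteness only by the increment of a certain scalar, up to a term of mean
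zero. The expectation of that scalar is bounded above, so there can be no
shortfall in the long run. The inequality is elementary algebra, and the only
probabilistic fact that makes it telescope is that importance sampling ratios
have conditional mean one.

Several ingredients have precedents. The scalar plays the role of a storage
function in the sense of Willems (1972). Completing a square across a
transition is familiar in the on-policy steady state (Ollivier 2018, Liu \&
Olshevsky 2021, Samsonov et al.\ 2024), and Lazaric, Ghavamzadeh, and Munos
(2012) analyzed on-policy least-squares TD(0) along a single trajectory. A
trace of averaging form is built into the Preferential TD algorithm of Anand
and Precup (2021), whose stability they prove by diagonal dominance. What is
new here, to our knowledge, is the use of the averaging form of the emphatic
trace to obtain the one-step inequality \eqref{eq:step}.

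We begin with emphatic TD(0), for which the inequality takes one line. We then
describe the general setting and prove the theorem. Section~4 contains that
proof and does not depend on the special case. We end with some consequences
for single trajectories.

\section{Telescoping for Emphatic TD(0)}

Consider a Markov decision process with $N$ states and finitely many actions.
The trajectory $S_0,A_0,R_1,S_1,\ldots$ is generated by a behavior policy
$\mu$, and we assume that
$d_\mu(s)\doteq\lim_{t\to\infty}\mathbb{P}\{S_t=s\}$ exists and is positive for
every $s$. The policy to be evaluated, $\pi$, is \emph{covered} by $\mu$,
meaning that $\pi(a|s)>0$ implies $\mu(a|s)>0$. Let
$\rho_t\doteq\pi(A_t|S_t)/\mu(A_t|S_t)$, and let
$H_t\doteq(S_0,A_0,\ldots,A_{t-1},S_t)$ be the history of states and actions.
Expectations are under $\mu$ unless marked otherwise. Coverage gives
\begin{equation}
\E{\rho_t\mid H_t}=\sum_a\pi(a|S_t)=1. \label{eq:rho}
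\end{equation}

Each state has a feature vector $\ph(s)\in\mathbb{R}^n$, and we write
$\ph_t\doteq\ph(S_t)$. The $N\times n$ matrix $\PH$ with rows $\ph(s)\tr$ is
assumed to have linearly independent columns. The algorithms we consider have
the form
\begin{equation}
\bth_{t+1}\doteq\bth_t+\alpha(\bb_t-\A_t\bth_t),\qquad
\A_t\doteq\ee_t(\ph_t-\gamma_{t+1}\ph_{t+1})\tr,\qquad
\bb_t\doteq R_{t+1}\ee_t, \label{eq:update}
\end{equation}
where $\ee_t\in\mathbb{R}^n$ is an eligibility trace and $\gamma_{t+1}$ is a
discount factor. Let $\A\doteq\lim_t\E{\A_t}$ and $\bb\doteq\lim_t\E{\bb_t}$.
The algorithm is \emph{stable} if, for all small enough $\alpha>0$, the
expected update $\bar\bth_{t+1}\doteq\bar\bth_t+\alpha(\bb-\A\bar\bth_t)$
converges to the same point from every start. It suffices that $\A$ be
\emph{positive definite}, that is, $\yy\tr\A\yy\ge c\|\yy\|^2$ for some $c>0$
and all $\yy\in\mathbb{R}^n$. In that case
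\[
\|(\I-\alpha\A)\yy\|^2\le\bigl(1-2\alpha c+\alpha^2\|\A\|^2\bigr)\|\yy\|^2,
\]
and the expected update is a contraction for $0<\alpha<2c/\|\A\|^2$.

Emphatic TD(0) with a constant discount $\gamma\in[0,1)$ uses
$\ee_t\doteq\rho_tF_t\ph_t$, where $F_0\doteq1$ and
$F_{t+1}\doteq\gamma\rho_tF_t+1$. Fix $\yy$, and put $x_t\doteq\yy\tr\ph_t$ and
$U_t\doteq F_tx_t^2$. Because $2\gamma x_tx_{t+1}\le x_t^2+\gamma x_{t+1}^2$,
\[
2\,\yy\tr\A_t\yy\;\ge\;\rho_tF_t\bigl(x_t^2-\gamma x_{t+1}^2\bigr)
\;=\;x_{t+1}^2+\rho_tU_t-U_{t+1}.
\]
By \eqref{eq:rho}, the last two terms telescope in expectation. They contribute
nothing to the long-run average, since $\E{F_t}\le1/(1-\gamma)$. What remains
is $2\,\yy\tr\A\yy\ge\sum_sd_\mu(s)(\yy\tr\ph(s))^2$, which is positive for
$\yy\ne\bm0$. To handle eligibility traces we will need only to subtract one
square from $U_t$.

\section{The General Setting}

Now let each state have its own discount $\gamma(s)\in[0,1]$, bootstrapping
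parameter $\lambda(s)\in[0,1]$, and interest $i(s)>0$. Write $\gamma_t$,
$\lambda_t$, and $i_t$ for their values at $S_t$. \emph{Emphatic
TD($\lambda$)} is the update \eqref{eq:update} with
\begin{align}
\ee_t&\doteq\rho_t(\gamma_t\lambda_t\ee_{t-1}+M_t\ph_t),
 &\ee_{-1}&\doteq\bm0, \label{eq:e}\\
M_t&\doteq\lambda_ti_t+(1-\lambda_t)F_t, \label{eq:M}\\
F_t&\doteq\gamma_t\rho_{t-1}F_{t-1}+i_t, &F_0&\doteq i_0. \label{eq:F}
\end{align}
The \emph{followon trace} $F_t$ and the \emph{emphasis} $M_t$ are positive
functions of $H_t$. For fixed $t$ these variables and $\ee_t$ take finitely
many values, so no question of integrability will arise.

Like Sutton et al.\ (2015), we assume that $\E{F_t\mid S_t=s}$ and
$\E{\ee_t\mid S_t=s}$ converge for every $s$, and that
$\prod_{k\ge1}\gamma_{t+k}=0$ with probability one for all $t$. The last
condition concerns the returns being predicted, so we read it as holding when
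$\pi$ is followed from any state; the footnote in the next section shows that
it may equally be read under $\mu$.

Let $\Ppi$ be the state transition matrix of $\pi$. Let $\Gam$, $\Lam$, and
$\M$ be the diagonal matrices with entries $\gamma(s)$, $\lambda(s)$, and
$d_\mu(s)\lim_t\E{M_t\mid S_t=s}$, and let
\[
\Pl\doteq\I-(\I-\Ppi\Gam\Lam)^{-1}(\I-\Ppi\Gam).
\]
We need these matrices only because the theorem includes a formula for $\A$.

\section{Stability of Emphatic TD($\lambda$)}

We first check that $\A$ and $\bb$ exist and obtain the formula. This is the
calculation of Sutton et al.\ (2015) in condensed form. Let $\ch_t$ be the row
vector with a one in position $S_t$ and zeros elsewhere, so that
$\ph_t\tr=\ch_t\PH$ and $\E{\rho_t\ch_{t+1}\mid H_t}=\ch_t\Ppi$. By assumption,
$\Z_t\doteq\E{\ee_t\ch_t}$ has a limit $\Z$. Because $\ee_t$ is $\rho_t$ times
a function of $H_t$, we have $\E{\ee_t\ch_{t+1}}=\Z_t\Ppi$, and likewise
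$\E{\bb_t}=\Z_t\mathbf{r}_\pi$, where $\mathbf{r}_\pi$ is the vector of expected
one-step rewards under $\pi$. From \eqref{eq:rho}--\eqref{eq:e},
\[
\E{\A_t}=\Z_t(\I-\Ppi\Gam)\PH,\qquad
\Z_t=\Z_{t-1}\Ppi\Gam\Lam+\PH\tr\E{M_t\ch_t\tr\ch_t}.
\]
Thus $\A$ and $\bb$ exist, and $\Z(\I-\Ppi\Gam\Lam)=\PH\tr\M$. Row $s$ of the
nonnegative matrix $(\Ppi\Gam\Lam)^k$ sums to at most
$\mathbb{E}_\pi[\gamma_1\cdots\gamma_k\mid S_0=s]$, which tends to zero, so
$\I-\Ppi\Gam\Lam$ is invertible.\footnote{This is our only use of the condition
on products of discounts, and the other assumptions would do instead. By
\eqref{eq:F}, the positive row vector $\ff\doteq\lim_t\E{F_t\ch_t}$ exceeds
$\ff\Ppi\Gam$ by $d_\mu(s)i(s)>0$ in each component $s$. If
$\Ppi\Gam\Lam\vv=\kappa\vv$ with $\vv\ne\bm0$, then
$|\kappa|\,\ff|\vv|\le\ff\Ppi\Gam|\vv|<\ff|\vv|$, with absolute values taken
componentwise. Hence $|\kappa|<1$.} Therefore $\A=\PH\tr\M(\I-\Pl)\PH$. From
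here on we use only the existence of $\A$.

We now turn to positive definiteness. Fix $\yy\in\mathbb{R}^n$, put
$x_t\doteq\yy\tr\ph_t$, and define a running average of these numbers by
\begin{equation}
w_0\doteq x_0,\qquad w_t\doteq\beta_tw_{t-1}+(1-\beta_t)x_t,
\qquad\text{where }\beta_t\doteq1-M_t/F_t. \label{eq:w}
\end{equation}
By \eqref{eq:M} and \eqref{eq:F}, for $t\ge1$,
\begin{equation}
F_t\beta_t=\lambda_t(F_t-i_t)=\lambda_t\gamma_t\rho_{t-1}F_{t-1}.
\label{eq:beta}
\end{equation}
Hence $0\le\beta_t\le1$, and
$F_tw_t=\gamma_t\lambda_t(\rho_{t-1}F_{t-1}w_{t-1})+M_tx_t$. Multiplied by
$\rho_t$, this is the recursion \eqref{eq:e} for $\yy\tr\ee_t$. The initial
values agree because $M_0=F_0$. It follows that
\begin{equation}
\yy\tr\ee_t=\rho_tF_tw_t,\qquad\text{and so}\qquad
\yy\tr\A_t\yy=\rho_tF_tw_t(x_t-\gamma_{t+1}x_{t+1}). \label{eq:avg}
\end{equation}

The scalar that will telescope is
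\[
U_t\doteq F_tx_t^2-F_t(w_t-x_t)^2=F_t\bigl(2w_tx_t-w_t^2\bigr).
\]
By \eqref{eq:w}, $w_{t+1}-x_{t+1}=\beta_{t+1}(w_t-x_{t+1})$. By
\eqref{eq:beta},
$F_{t+1}\beta_{t+1}^2\le F_{t+1}\beta_{t+1}\le\gamma_{t+1}\rho_tF_t$. Therefore
\begin{align}
U_{t+1}
&\ge F_{t+1}x_{t+1}^2-\gamma_{t+1}\rho_tF_t(w_t-x_{t+1})^2 \nonumber\\
&=i_{t+1}x_{t+1}^2+\gamma_{t+1}\rho_tF_t\bigl(2w_tx_{t+1}-w_t^2\bigr)
 &&\text{(by \eqref{eq:F})} \nonumber\\
&\ge i_{t+1}x_{t+1}^2+\rho_tF_t\bigl(2\gamma_{t+1}w_tx_{t+1}-w_t^2\bigr)
 &&\text{(as $\gamma_{t+1}\le1$)} \nonumber\\
&=i_{t+1}x_{t+1}^2+\rho_tU_t-2\,\yy\tr\A_t\yy.
 &&\text{(by \eqref{eq:avg})} \label{eq:step}
\end{align}

It remains to take expectations. Since $U_t$ is a function of $H_t$,
\eqref{eq:rho} gives $\E{\rho_tU_t}=\E{U_t}$, and so
\[
\liminf_{t\to\infty}\bigl(\E{U_{t+1}}-\E{U_t}\bigr)\;\ge\;
\sum_sd_\mu(s)i(s)\bigl(\yy\tr\ph(s)\bigr)^2-2\,\yy\tr\A\yy.
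\]
If the right side were positive, then $\E{U_t}$ would tend to $+\infty$. That
is impossible, because $U_t\le F_t\max_s(\yy\tr\ph(s))^2$ and $\E{F_t}$
converges. Thus $2\,\yy\tr\A\yy$ is at least the sum. The sum is a positive
definite quadratic form in $\yy$, because its weights are positive and $\PH$
has independent columns. This completes the proof of the following theorem.

\begin{theorem}[Stability of emphatic TD($\lambda$); Sutton, Mahmood \& White
2015]
Suppose that
\begin{itemize}
\item the Markov decision process has finitely many states and actions;
\item the behavior policy $\mu$ has a positive steady-state distribution
$d_\mu$ and covers the target policy $\pi$;
\item $\gamma(s)\in[0,1]$, $\lambda(s)\in[0,1]$, and $i(s)>0$ for all $s$, and
$\prod_{k\ge1}\gamma_{t+k}=0$ with probability one for all $t$;
\item the columns of $\PH$ are linearly independent;
\item $\E{F_t\mid S_t=s}$ and $\E{\ee_t\mid S_t=s}$ converge for all $s$.
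\end{itemize}
Then, for the algorithm \eqref{eq:update}--\eqref{eq:F},
\[
\A=\lim_{t\to\infty}\E{\A_t}=\PH\tr\M(\I-\Pl)\PH,
\]
and for every $\yy\in\mathbb{R}^n$,
\begin{equation}
\yy\tr\A\yy\ge\frac12\sum_sd_\mu(s)i(s)\bigl(\yy\tr\ph(s)\bigr)^2.
\label{eq:bound}
\end{equation}
In particular, $\A$ is positive definite and emphatic TD($\lambda$) is stable.
\end{theorem}

The bound \eqref{eq:bound} is not part of the original statement, though it can
also be extracted from the column sums computed in the original proof.

\section{Single Trajectories and an Example}

The derivation of \eqref{eq:step} made no reference to states or probabilities.
It is valid for any vectors $\ph_t$ and any numbers $\rho_t\ge0$, $i_t>0$, and
$\gamma_t,\lambda_t\in[0,1]$. Summing it, and using $U_0=i_0x_0^2$ and
$U_T\le F_Tx_T^2$, we obtain
\begin{equation}
2\sum_{t=0}^{T-1}\yy\tr\A_t\yy\;\ge\;
\sum_{t=0}^{T-1}i_tx_t^2\;-\;(F_T-i_T)x_T^2\;+\;\sum_{t=0}^{T-1}(\rho_t-1)U_t.
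\label{eq:sum}
\end{equation}
We note two consequences that concern more than the steady-state key matrix.

First, keep the setting of the theorem but replace $\lambda_t$ by any function
of $H_t$ with values in $[0,1]$. For instance, it might depend on the size of
the trace, as Yu, Mahmood, and Sutton (2018) proposed for off-policy TD without
emphasis. The followon trace is unaffected, so the middle term of
\eqref{eq:sum} has bounded expectation, and the last term still has mean zero.
Hence $\liminf_T\frac1T\sum_{t<T}\yy\tr\E{\A_t}\yy$ is at least the right side
of \eqref{eq:bound}, however the $\lambda_t$ are chosen.

Second, suppose that training is on-policy, so that $\rho_t=1$, and that an
episode ends at time $T$, so that $\gamma_T=0$ and $F_T=i_T$. The last two
terms of \eqref{eq:sum} then vanish. The sum of the $\A_t$ over \emph{every
individual episode} is therefore positive semi-definite, and it is positive
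definite if the episode's feature vectors span $\mathbb{R}^n$.

This property depends on the emphasis. Consider an undiscounted episode of six
steps with unit interest and a single feature taking the values $1,1,1,1,1,2$.
Let $\lambda_t$ be one on the first five steps and zero on the sixth. Only the
last two transitions contribute to $\sum_t\A_t$. Conventional TD($\lambda$),
which has $M_t=1$, has traces $5$ and $2$ on those steps, for a total of
$5(1-2)+2\cdot2=-1$. Emphatic TD($\lambda$) gives the last step an emphasis of
$6$, and its total is $5(1-2)+12\cdot2=19$, above the guaranteed value of
$9/2$.

\section{Conclusions and Open Questions}

We have proved the stability theorem for emphatic TD($\lambda$) from one scalar
inequality. The argument also suggests a reading of the algorithm: $M_t/F_t$ is
the step size of a running average of the features, and $F_t$ is the weight
that this average carries. Like the original theorem, our result concerns the
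expected update. Convergence of the stochastic iterates takes further work,
which Yu (2015) carried out for state-dependent $\lambda$. We leave open
whether \eqref{eq:sum} can shorten that analysis or extend it to
history-dependent $\lambda$.

\section*{References}
\begingroup
\parindent=0pt
\parskip=5pt
\newcommand{\hangin}{\hangindent=0.15in}

\hangin Anand, N., Precup, D. (2021). Preferential temporal difference
learning. In \emph{Proceedings of the 38th International Conference on Machine
Learning}. arXiv:2106.06508.

\hangin Baird, L.~C. (1995). Residual algorithms: Reinforcement learning with
function approximation. In \emph{Proceedings of the 12th International
Conference on Machine Learning}, pp.~30--37.

\hangin Hallak, A., Tamar, A., Mannor, S. (2015). Emphatic TD Bellman operator
is a contraction. arXiv:1508.03411.

\hangin Hallak, A., Tamar, A., Munos, R., Mannor, S. (2016). Generalized
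emphatic temporal difference learning: Bias-variance analysis. In
\emph{Proceedings of the 30th AAAI Conference on Artificial Intelligence}.
arXiv:1509.05172.

\hangin Lazaric, A., Ghavamzadeh, M., Munos, R. (2012). Finite-sample analysis
of least-squares policy iteration. \emph{Journal of Machine Learning Research
13}:3041--3074.

\hangin Liu, R., Olshevsky, A. (2021). Temporal difference learning as gradient
splitting. In \emph{Proceedings of the 38th International Conference on Machine
Learning}. arXiv:2010.14657.

\hangin Ollivier, Y. (2018). Approximate temporal difference learning is a
gradient descent for reversible policies. arXiv:1805.00869.

\hangin Samsonov, S., Moulines, E., Shao, Q.-M., Zhang, Z.-S., Naumov, A.
(2024). Gaussian approximation and multiplier bootstrap for Polyak-Ruppert
averaged linear stochastic approximation with applications to TD learning.
arXiv:2405.16644.

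\hangin Sutton, R.~S. (1988). Learning to predict by the methods of temporal
differences. \emph{Machine Learning 3}:9--44.

\hangin Sutton, R.~S., Mahmood, A.~R., White, M. (2015). An emphatic approach
to the problem of off-policy temporal-difference learning. arXiv:1503.04269.
Also in \emph{Journal of Machine Learning Research 17}(73):1--29, 2016.

\hangin Tsitsiklis, J.~N., Van Roy, B. (1997). An analysis of
temporal-difference learning with function approximation. \emph{IEEE
Transactions on Automatic Control 42}:674--690.

\hangin White, M. (2017). Unifying task specification in reinforcement
learning. In \emph{Proceedings of the 34th International Conference on Machine
Learning}. arXiv:1609.01995.

\hangin Willems, J.~C. (1972). Dissipative dynamical systems, part I: General
theory. \emph{Archive for Rational Mechanics and Analysis 45}:321--351.

\hangin Yu, H. (2015). On convergence of emphatic temporal-difference learning.
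In \emph{Proceedings of the 28th Conference on Learning Theory},
pp.~1724--1751. Full version, arXiv:1506.02582.

\hangin Yu, H., Mahmood, A.~R., Sutton, R.~S. (2018). On generalized Bellman
equations and temporal-difference learning. \emph{Journal of Machine Learning
Research 19}. arXiv:1704.04463.

\endgroup
\end{document}
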